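# The Conditional Law of the Hidden Path in Linear Filtering with Degenerate Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the conditional law of the hidden path in a finite-dimensional linear Gaussian Itô model with deterministic coefficients. We assume only that the drift coefficients are integrable and the diffusion coefficients are square integrable. The observation noise may be correlated with the system noise, and it may vanish or change rank on an arbitrary measurable set of times. The smoothing error is the sum of an initial term, an Ornstein–Uhlenbeck type integral driven by a projected Brownian motion, and at most countably many independent "entrance" terms. All three are described through limits of backward Riccati equations. We also give a necessary and sufficient condition for the error to be a semimartingale, which can fail for polynomial coefficients. Finally, we treat an arbitrary initial state independent of the noise.

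## 1 Introduction

When a process $X$ is seen only through another process $Y$, everything that the data say about $X$ is contained in the conditional law of its path. The filter $E[X_t|\mathcal Y_t]$ and the smoother $E[X_s|\mathcal Y_t]$, where $\mathcal Y_t$ is generated by $\{Y_s\}_{0\le s\le t}$, are its first moments. The whole law is needed to sample paths or to evaluate nonlinear functionals.

We study this law for the linear model

$$dX_s=a(s)X_s\,ds+b(s)\,dW_s,\qquad dY_s=c(s)X_s\,ds+\sigma(s)\,dW_s,\quad Y_0=0. \tag{1.1}$$

Here $X$ and $Y$ take values in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and $W$ is an $m$-dimensional Brownian motion independent of $X_0$. Independent system and observation noises correspond to $b\sigma^\top=0$. Earlier work falls into three groups.

**(i) Nondegenerate observations.** The closest result is Theorem 3.2 of Kurisaki (2025), which reappears as Theorem 3.7 of Kurisaki (2026). It assumes that $X_0$ is Gaussian, $b\sigma^\top=0$, $c\in L^2$ and $\sigma\sigma^\top\ge CI$ for some $C>0$. It gives a formula for the conditional mean, and shows that the error $\xi_s=X_s-E[X_s|\mathcal Y_t]$ has the law of a solution of

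$$d\xi_s=(a+bb^\top\phi)\xi_s\,ds+b\,d\tilde W_s, \tag{1.2}$$

where $\phi$ solves a backward Riccati equation. Markov models for the error go back to Bello et al. (1986); see also Badawi et al. (1979) and Weinert and Desai (1981). Filters with nondegenerate noise and non-Gaussian initial states are treated by Beneš and Karatzas (1983) and Haussmann and Pardoux (1988).

**(ii) Degenerate observations with additional structure.** Bryson and Johansen (1965) differentiate the noise-free outputs, which requires smoothness and constant ranks. Schumacher (1985) solves the stationary filtering problem. In discrete time, singular smoothing is treated by Ait-El-Fquih and Desbouvries (2011) and Krämer and Tronarp (2025).

**(iii) Regularization.** Liptser (1974) obtains nearly optimal filters for a singular noise covariance. This approximates the estimate, but does not give the dynamics of the limiting conditional path.

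Our only assumption on the coefficients is that they are deterministic Borel functions with

$$\int_0^t\bigl(|a|+|b|^2+|c|+|\sigma|^2\bigr)\,ds<\infty. \tag{1.3}$$

Under (1.3), and for Gaussian $X_0$, we prove that

$$\xi_s=\Psi(s,0)\xi_0+\int_0^s\Psi(s,r)b(r)\Pi(r)\,d\tilde W_r+\sum_i e_i(s)\eta_i .$$

The evolution $\Psi(s,r)$ acts on a subspace $\mathcal V(r)$ of the state space, and $\Pi(r)$ is the orthogonal projection onto $\{w\in\ker\sigma(r):b(r)w\in\mathcal V(r)\}$. The last sum has no counterpart in (1.2). It describes Gaussian variables $\eta_i$ that enter at deterministic times along continuous paths $e_i$ starting from zero.

That $\xi$ is Gaussian is elementary. The main point is that its innovations can be identified without smoothness or rank conditions. In particular, the singular continuous innovations allowed by the general theory of Gaussian processes (Hida 1960) never occur. Examples show that (1.2) itself cannot be retained: with polynomial coefficients, the error may consist of an entrance term alone, or fail to be a semimartingale.

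Section 2 collects the tools. Section 3.1 states and proves the main theorem, and Section 3.2 derives smoothing equations from it and recovers Kurisaki's theorem. Section 4 contains the extension to non-Gaussian $X_0$ and the examples. Section 5 discusses the scope of the results.

## 2 Filtering theory

Fix $t>0$ and assume (1.3) throughout. All $\sigma$-fields are completed by the null sets, and $\mathcal Y_t=\sigma(Y_s;\,s\le t)$. We write $A^+$ for the Moore–Penrose inverse, $V[\,\cdot\,]$ for a covariance matrix, and $\mathrm{pr}_M$ for the orthogonal projection onto $M$.

After enlarging the probability space, we may assume that it carries a second $m$-dimensional Brownian motion $W'$ and that

$$X_0=\bar x_0+\Sigma^{1/2}Z,\qquad \Sigma\ge0,$$

with $Z,W,W'$ independent. Unless stated otherwise, $Z$ is standard normal. Let $\Phi(s,r)$ be the transition matrix of $a$, and put $\bar x(s)=\Phi(s,0)\bar x_0$ and $\tilde Y_s=Y_s-\int_0^sc\bar x\,dr$.

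The Kallianpur–Striebel formula is unavailable for general $\sigma$, so we condition by orthogonal projection. Let $L=L^2([0,t];\mathbb R^m)$ and $H=\mathbb R^{d_1}\oplus L$, and identify $u\in L$ with $(0,u)\in H$. For $h=(z,u)\in H$, set

$$x^h(s)=\Phi(s,0)\Sigma^{1/2}z+\int_0^s\Phi(s,r)b(r)u(r)\,dr,\qquad \Lambda(h)=z^\top Z+\int_0^tu^\top dW .$$

Define $\lambda_s\in H^{d_1}$ by $\langle\lambda_s,h\rangle=x^h(s)$. Operations on $\lambda_s$ are understood componentwise. Finally, put

$$\rho=1+|c|+|\sigma|^2,\qquad Th=\rho^{-1/2}(cx^h+\sigma u),\qquad S=\ker T .$$

By (1.3), $T$ is a bounded operator from $H$ to $L^2([0,t];\mathbb R^{d_2})$.

**Proposition 2.1.** *For any law of $Z$, we have*

$$X_s=\bar x(s)+\Lambda(\lambda_s),\qquad \int_0^t\rho^{-1/2}f^\top d\tilde Y=\Lambda(T^*f)\quad(f\in L^2), \tag{2.1}$$

*and $\mathcal Y_t$ is generated by $\Lambda(S^\perp)$. If $Z$ is standard normal, then*

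$$\xi_s:=X_s-E[X_s|\mathcal Y_t]=\Lambda(\mathrm{pr}_S\lambda_s),\qquad E[\xi_s\Lambda(h)]=x^h(s)\quad(h\in S). \tag{2.2}$$

*Proof.* Variation of constants and the stochastic Fubini theorem give (2.1). The functions $f=\rho^{1/2}1_{[0,s]}v$ span a dense subspace of $L^2$, and for them $\Lambda(T^*f)=v^\top\tilde Y_s$. The corresponding vectors $T^*f$ span a dense subspace of $S^\perp$. Since $\Lambda$ is continuous in probability, this identifies $\mathcal Y_t$. For standard normal $Z$, the map $\Lambda$ is an isometry onto a Gaussian space, and (2.2) follows. ∎

The space $\Lambda(S)$ plays the role of the complementary model of Weinert and Desai (1981). We take continuous versions of $E[X_\cdot|\mathcal Y_t]$ and $\xi$. These exist because $X$ is an integrable random element of $C([0,t];\mathbb R^{d_1})$.

The next lemma will exclude singular continuous innovations.

**Lemma 2.2.** *Let $G:[0,t]\to[0,\infty)$ be nonincreasing and left-continuous, with $G(t)=0$. Let $\{F_j\}$ be a countable Borel partition of $[0,t)$. Suppose that $G$ agrees on $F_j$ with a function $G_j$ that is absolutely continuous on a compact interval containing $F_j$. Then*

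$$G(0)=-\sum_j\int_{F_j}G_j'(r)\,dr+\sum_{0\le r<t}\{G(r)-G(r+)\}.$$

*Proof.* For $0<y\le G(0)$, let $\tau(y)=\max\{r:G(r)\ge y\}$. The image $\nu$ of Lebesgue measure under $\tau$ satisfies $\nu([r,t))=G(r)$. If $\tau(y)$ is not an atom of $\nu$, then $G(\tau(y))=y$. Hence, for a Lebesgue-null Borel set $A$ containing no atom,

$$\tau^{-1}(A)\subset\bigcup_jG_j(A\cap F_j).$$

Absolutely continuous functions map null sets to null sets, so $\nu(A)=0$. Thus $\nu$ is the sum of its atoms and of $-G'(r)\,dr$. Finally, $G'=G_j'$ at every non-isolated point of $F_j$ where both derivatives exist, hence a.e. on $F_j$. ∎

## 3 Linear Filtering and Smoothing

For $\epsilon>0$, let $R^\epsilon=\sigma\sigma^\top+\epsilon\rho I$, and let $\phi^\epsilon$ solve

$$\dot\phi^\epsilon=-\phi^\epsilon bb^\top\phi^\epsilon-a^\top\phi^\epsilon-\phi^\epsilon a+(\ell^\epsilon)^\top(R^\epsilon)^{-1}\ell^\epsilon,\qquad\phi^\epsilon(t)=0, \tag{3.1}$$

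where $\ell^\epsilon=c+\sigma b^\top\phi^\epsilon$. By Lemma 3.2 below, the solution exists on $[0,t]$ and is negative semidefinite. Put

$$K^\epsilon=b^\top\phi^\epsilon-\sigma^\top(R^\epsilon)^{-1}\ell^\epsilon,\qquad B^\epsilon=b\{I-\sigma^\top(R^\epsilon)^{-1}\sigma\}b^\top,$$

and let $\Psi^\epsilon(s,r)$ be the transition matrix of $a+bK^\epsilon$. Define

$$\begin{aligned}
\Gamma^\epsilon&=\Sigma^{1/2}\{I-\Sigma^{1/2}\phi^\epsilon(0)\Sigma^{1/2}\}^{-1}\Sigma^{1/2},\\
\gamma^\epsilon(s,r)&=\Psi^\epsilon(s,0)\Gamma^\epsilon\Psi^\epsilon(r,0)^\top+\int_0^{s\wedge r}\Psi^\epsilon(s,\tau)B^\epsilon(\tau)\Psi^\epsilon(r,\tau)^\top d\tau,\\
k^\epsilon(s,r)&=\bigl\{\gamma^\epsilon(s,r)\ell^\epsilon(r)^\top+1_{\{r\le s\}}\Psi^\epsilon(s,r)b(r)\sigma(r)^\top\bigr\}R^\epsilon(r)^{-1},\\
\mu^\epsilon_s&=\bar x(s)+\int_0^tk^\epsilon(s,r)\,d\tilde Y_r .
\end{aligned} \tag{3.2}$$

The last formula uses the actual observation, with no noise added.

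### 3.1 The main theorem

For $0\le r\le s\le t$, set

$$q_r(v)=\sup_{\epsilon>0}\{-v^\top\phi^\epsilon(r)v\},\qquad \mathcal V(r)=\{v:q_r(v)<\infty\},$$

$$\Psi(s,r)v=\lim_{\epsilon\downarrow0}\Psi^\epsilon(s,r)v\qquad(v\in\mathcal V(r)).$$

Lemma 3.2 shows that $\mathcal V(r)$ is a subspace and that $\Psi(s,r)$ is a well-defined linear map from $\mathcal V(r)$ to $\mathcal V(s)$. Let $\Pi(r)$ be the orthogonal projection of $\mathbb R^m$ onto

$$\mathcal U(r)=\{w:\ \sigma(r)w=0,\ b(r)w\in\mathcal V(r)\}.$$

An *entrance path at time* $r\in[0,t)$ is a continuous function $e:[0,t]\to\mathbb R^{d_1}$ that vanishes on $[0,r]$ and satisfies

$$e(s)\in\mathcal V(s),\quad e(s')=\Psi(s',s)e(s)\quad(r<s\le s'\le t),\qquad \|e\|^2:=\sup_{r<s\le t}q_s(e(s))<\infty .$$

Let $\mathcal E_r$ be the space of these paths, and let $D=\{r:\mathcal E_r\neq\{0\}\}$.

**Theorem 3.1.** *Assume (1.3), and let $X_0\sim N(\bar x_0,\Sigma)$ be independent of $W$.*

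1. *Each $\mathcal E_r$ is a Hilbert space of dimension at most $d_1$. The set $D$ is at most countable and nowhere dense. The function $\Pi$ is measurable, and $\Psi(s,\cdot)b\Pi$ is square integrable on $[0,s]$.*

2. *As $\epsilon\downarrow0$, $\mu_s^\epsilon$ converges in $L^2$ to $\mu_s=E[X_s|\mathcal Y_t]$ for every $s$, and $\Gamma^\epsilon$ converges to a matrix $\Gamma$.*

3. *Let $\{e_i\}$ be a union of orthonormal bases of the spaces $\mathcal E_r$, with $e_i\in\mathcal E_{r_i}$. There are a $\mathcal V(0)$-valued variable $\xi_0\sim N(0,\Gamma)$, a Brownian motion $\tilde W$ and standard normal variables $\eta_i$, independent of one another and of $\mathcal Y_t$, such that for every $s\in[0,t]$,*

$$X_s=\mu_s+\Psi(s,0)\xi_0+\int_0^s\Psi(s,r)b(r)\Pi(r)\,d\tilde W_r+\sum_ie_i(s)\eta_i\quad\text{a.s.} \tag{3.3}$$

   *The series converges in $L^2$.*

4. *The representation is canonical: for every $s\in[0,t]$,*

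$$\mathcal Y_t\vee\sigma(X_0,\,W_r;\ r\le s)=\mathcal Y_t\vee\sigma\Bigl(\xi_0,\ \int_0^r\Pi\,d\tilde W,\ \eta_i;\ r\le s,\ r_i<s\Bigr).$$

Since $\mu$ is $\mathcal Y_t$-measurable, the conditional law of the path of $X$ given $\mathcal Y_t$ is the law of (3.3) with $\mu$ held fixed.

#### 3.1.1 Heuristic Argument

This subsection is motivation only. By (2.2), the error is made of those perturbations of the noise that leave the observation unchanged. Imagine revealing such a perturbation from left to right.

A small impulse in direction $w$ at time $r$ goes unnoticed if two conditions hold. It must not move $Y$ directly, so $\sigma(r)w=0$. The displacement $b(r)w$ of the state must also be concealed afterwards at finite cost, which means $b(r)w\in\mathcal V(r)$. The cheapest concealment moves the state along $\Psi(\cdot,r)b(r)w$. This suggests the stochastic integral in (3.3).

Two things could be missed. An invisible path might leave zero without any impulse, which gives the entrance terms. Randomness might also accumulate on an uncountable null set of times. We exclude this by using the finite dimension of the state.

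#### 3.1.2 Proof of the Theorem

We call $(x,u)$ a *silent pair on* $[r,t]$ if $u\in L^2([r,t];\mathbb R^m)$, $x$ is absolutely continuous, and

$$\dot x=ax+bu,\qquad cx+\sigma u=0\qquad\text{a.e. on }[r,t].$$

These are the output-nulling trajectories of geometric control theory; see Hautus and Silverman (1983) for constant coefficients. Controls on $[r,t]$ are extended by zero to $[0,t]$. Put

$$N_r=\{u\in L:\ u=0\text{ on }[0,r],\ Tu=0\},\qquad P_r=\mathrm{pr}_{N_r}.$$

The closed subspaces $N_r$ decrease with $r$, and $N_t=\{0\}$.

Suppose that some silent pair on $[r,t]$ starts from $v$. The controls of all such pairs form a coset of $N_r$. Exactly one of them, denoted by $U_rv$, is orthogonal to $N_r$. It has the least norm and is linear in $v$, and we call the corresponding pair *minimal*. Since $N_s\subset N_r$ for $s\ge r$, the restriction of a minimal pair to $[s,t]$ is minimal. Any pair that is silent on $[r,t]$ satisfies

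$$u1_{[r,t]}=U_rx(r)+P_ru. \tag{3.4}$$

The first two lemmas connect these objects with the Riccati equation by standard least-squares arguments. In their proofs we omit the superscript $\epsilon$ on the coefficients and write $A=a+bK$.

**Lemma 3.2.** *Equation (3.1) has a unique solution on $[0,t]$, which is symmetric and negative semidefinite. The set $\mathcal V(r)$ consists of the initial values of silent pairs on $[r,t]$. For $v\in\mathcal V(r)$, the limit $\Psi(s,r)v$ exists, the minimal pair from $v$ is $(\Psi(\cdot,r)v,U_rv)$, and $q_r(v)=\|U_rv\|^2$.*

*Proof.* The function $R^{-1/2}\sigma$ is bounded and $R^{-1/2}c$ is square integrable. Hence (3.1) has integrable coefficients and a unique local solution, which is symmetric. Direct substitution gives

$$c+\sigma K=\epsilon\rho R^{-1}\ell,\qquad \dot\phi+A^\top\phi+\phi A=K^\top K+\epsilon\rho\,\ell^\top R^{-2}\ell .$$

If $\dot x=ax+bu$ and $w=u-Kx$, these identities yield

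$$\frac d{ds}x^\top\phi x=|u|^2+\frac{|cx+\sigma u|^2}{\epsilon\rho}-|w|^2-\frac{|\sigma w|^2}{\epsilon\rho}.$$

Integrating with $x(r)=v$, we obtain

$$-v^\top\phi(r)v=\min_u\int_r^t\Bigl(|u|^2+\frac{|cx+\sigma u|^2}{\epsilon\rho}\Bigr)ds. \tag{3.5}$$

The minimum is attained at $x^\epsilon=\Psi^\epsilon(\cdot,r)v$, $u^\epsilon=Kx^\epsilon$. Thus $\phi\le0$. The choice $u=0$ bounds $\phi$, so the solution extends to $[0,t]$.

If a silent pair starts from $v$, then (3.5) gives $q_r(v)\le\|U_rv\|^2$. Conversely, suppose that $q_r(v)<\infty$. Then

$$\|u^\epsilon\|^2\le q_r(v),\qquad \|\rho^{-1/2}(cx^\epsilon+\sigma u^\epsilon)\|^2\le\epsilon q_r(v).$$

Every weak limit point of $u^\epsilon$ as $\epsilon\downarrow0$ is therefore a silent control from $v$ with squared norm at most $q_r(v)$. By minimality it equals $U_rv$, and $q_r(v)=\|U_rv\|^2$. Weak convergence of the controls implies pointwise convergence of the paths. ∎

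In particular, $\Psi(s,r)\mathcal V(r)\subset\mathcal V(s)$ and $\Psi(s',s)\Psi(s,r)=\Psi(s',r)$ for $r\le s\le s'$.

**Lemma 3.3.** *For any law of $Z$,*

$$\mu_s^\epsilon=\bar x(s)+\Lambda\bigl(T^*T(\epsilon+T^*T)^{-1}\lambda_s\bigr). \tag{3.6}$$

*Moreover, $v^\top\Gamma^\epsilon v=\langle v^\top\lambda_0,\ \epsilon(\epsilon+T^*T)^{-1}v^\top\lambda_0\rangle$ for every $v\in\mathbb R^{d_1}$.*

*Proof.* Let $f\in L^2$ and $y=\rho^{1/2}f$. The functions $\rho^{1/2}\ell^\top R^{-1}$ and $\rho^{1/2}b\sigma^\top R^{-1}$ are square integrable, so we can solve

$$\begin{aligned}-\dot\psi&=A^\top\psi+\ell^\top R^{-1}y,&\psi(t)&=0,\\ \dot x&=Ax+B\psi+b\sigma^\top R^{-1}y,& x(0)&=\Gamma^\epsilon\psi(0).\end{aligned}$$

By Fubini's theorem, $x(s)=\int_0^tk^\epsilon(s,r)y(r)\,dr$. Put

$$\zeta=\phi x+\psi,\quad \kappa=R^{-1}(y-cx-\sigma b^\top\zeta),\quad u=b^\top\zeta+\sigma^\top\kappa,\quad h=(\Sigma^{1/2}\zeta(0),u).$$

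Both $\rho^{1/2}\kappa$ and $u$ are square integrable. Using (3.1) and $(I-\Sigma\phi(0))\Gamma^\epsilon=\Sigma$, we find

$$\dot x=ax+bu,\quad x(0)=\Sigma\zeta(0),\quad -\dot\zeta=a^\top\zeta+c^\top\kappa,\quad\zeta(t)=0,\quad y-cx-\sigma u=\epsilon\rho\kappa .$$

The first two relations say that $x=x^h$. The next two give $h=T^*(\rho^{1/2}\kappa)$, as one sees by integrating $\frac d{ds}\zeta^\top x^{h'}$ for $h'\in H$. The last one says that $f-Th=\epsilon\rho^{1/2}\kappa$. Hence $h=(\epsilon+T^*T)^{-1}T^*f$.

Since $f$ is arbitrary, the rows of $\rho^{1/2}k^\epsilon(s,\cdot)$ are the components of $T(\epsilon+T^*T)^{-1}\lambda_s$. Now (3.6) follows from (2.1).

The inner product in the second assertion equals

$$\max_{h=(z,u)}\bigl\{2v^\top\Sigma^{1/2}z-\|h\|^2-\epsilon^{-1}\|Th\|^2\bigr\}.$$

Maximizing first in $u$ by (3.5), and then in $z$, gives $v^\top\Gamma^\epsilon v$. ∎

The dimension of $\mathcal V(r)$ can vary very irregularly. Nevertheless, countably many minimal pairs describe all the others.

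**Lemma 3.4.** *There are a countable Borel partition $\{F_j\}$ of $[0,t)$, intervals $I_j=[\alpha_j,\beta_j]\supset F_j$, and matrix functions $\mathbf x_j,\mathbf u_j$ with the following properties.*

1. *Corresponding columns of $\mathbf x_j$ and $\mathbf u_j$ form minimal pairs on $[\alpha_j,t]$.*
2. *The columns of $\mathbf x_j(r)$ are linearly independent for $r\in I_j$.*
3. *These columns span $\mathcal V(r)$ for $r\in F_j$.*

*Matrices with no columns are allowed.*

*Proof.* Any union of intervals of the form $[r,r')$ is the union of countably many of them. Indeed, this holds for the union of their interiors. The remaining points are left endpoints of pairwise disjoint intervals, so there are countably many.

For each $r<t$, continuity gives $r'\in(r,t]$ such that $\Psi(s,r)$ is injective for all $s\in[r,r']$. On this interval, $\dim\mathcal V(s)\ge\dim\mathcal V(r)$. Thus $\{r<t:\dim\mathcal V(r)\ge n\}$ is a union of intervals $[r,r')$, and so it is Borel. Consequently, each level set $C_n=\{r<t:\dim\mathcal V(r)=n\}$ is Borel.

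Cover $C_n$ by countably many intervals $[r,r')$ with $r\in C_n$. For each of them, take the minimal pairs starting at time $r$ from a basis of $\mathcal V(r)$. At any $s\in C_n\cap[r,r')$, their values are $n$ independent vectors in the $n$-dimensional space $\mathcal V(s)$. It remains to make the sets $C_n\cap[r,r')$ disjoint. ∎

The matrix $\mathbf x_j^+=(\mathbf x_j^\top\mathbf x_j)^{-1}\mathbf x_j^\top$ is absolutely continuous on $I_j$. For $r\in F_j$ and $v\in\mathcal V(r)$, we have

$$\Psi(s,r)v=\mathbf x_j(s)\mathbf x_j(r)^+v,\qquad U_rv=1_{[r,t]}\,\mathbf u_j\,\mathbf x_j(r)^+v. \tag{3.7}$$

On $F_j$, the space $\mathcal U$ is the common kernel of $\sigma$ and $(I-\mathbf x_j\mathbf x_j^+)b$, so $\Pi$ is measurable. From now on, $K$ denotes the feedback

$$K(r)=\mathbf u_j(r)\mathbf x_j(r)^+\qquad(r\in F_j).$$

Let $L_\Pi=\{w\in L:\Pi w=w\}$. For $w\in L_\Pi$, put $g_r=U_r(b(r)w(r))\in L$, which is measurable in $r$ by (3.7). We call $w$ *tame* if $\int_0^t\|g_r\|\,dr<\infty$. For tame $w$, define by a Bochner integral

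$$Jw=w+\int_0^tg_r\,dr .$$

We shall use the following truncation. If $f$ is measurable and $\Pi f=f$, then the sets

$$A_n=\{r:\ |f(r)|+\|U_r(b(r)f(r))\|\le n\} \tag{3.8}$$

increase to a set of full measure, and $f1_A$ is bounded and tame for every Borel set $A\subset A_n$. In particular, the tame functions form a dense subspace of $L_\Pi$.

**Lemma 3.5.** *The map $J$ extends to a linear isometry from $L_\Pi$ into $N_0$, and*

$$P_sJw=J(w1_{[s,t]}). \tag{3.9}$$

*For tame $w$, we also have*

$$x^{Jw}(s)=\int_0^s\Psi(s,r)b(r)w(r)\,dr. \tag{3.10}$$

*Proof.* Let $w$ be tame, and write

$$z_r(s)=1_{\{r\le s\}}\Phi(s,r)b(r)w(r),\qquad y^u(s)=\int_0^s(cx^u+\sigma u)\,d\tau .$$

The minimal pair starting from $b(r)w(r)$ at time $r$ is $(z_r+x^{g_r},g_r)$. Therefore

$$x^{g_r}(s)=1_{\{r\le s\}}\Psi(s,r)b(r)w(r)-z_r(s),\qquad y^{g_r}(s)=-\int_0^scz_r\,d\tau .$$

On the other hand, $x^w=\int_0^tz_r\,dr$ and $\sigma w=0$. Both $x^u(s)$ and $y^u(s)$ are bounded linear functions of $u$, so they commute with the Bochner integral. Integrating in $r$ gives (3.10) and $y^{Jw}=0$. Thus $Jw\in N_0$.

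Since $g_r$ vanishes on $[0,r)$, it also follows that $J(w1_{[s,t]})\in N_s$ for every $s$. Expanding the square and using $g_r\perp N_r$, we obtain

$$\begin{aligned}\|Jw\|^2&=\|w\|^2+2\int_0^t\Bigl\langle g_r,\ w+\int_r^tg_s\,ds\Bigr\rangle dr\\&=\|w\|^2+2\int_0^t\bigl\langle g_r,J(w1_{[r,t]})\bigr\rangle\,dr=\|w\|^2 .\end{aligned}$$

Finally, $J(w1_{[0,s)})\perp N_s$, because $g_r\perp N_r\supset N_s$ for $r<s$. This proves (3.9) for tame $w$, and the general case follows by density. ∎

Let $J^*:L\to L_\Pi$ be the adjoint of $J$.

**Lemma 3.6.** *If $(x,u)$ is silent on $[r_0,t]$, then*

$$J^*u=u-Kx\qquad\text{a.e. on }[r_0,t].$$

*If the pair is minimal, then $u=Kx$ a.e. on $[r_0,t]$.*

*Proof.* Fix $j$. Put $F=F_j\cap[r_0,t]$, and $f=\mathbf x_j^+x$ on $I_j\cap[r_0,t]$. The absolutely continuous function $x-\mathbf x_jf$ vanishes on $F$, so its derivative vanishes a.e. on $F$. Hence, a.e. on $F$,

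$$b(u-Kx)=\mathbf x_j\dot f\in\mathcal V,\qquad \sigma(u-Kx)=-c(x-\mathbf x_jf)=0 .$$

Thus $u-Kx$ takes values in $\mathcal U$ a.e. on $F$.

Let $w$ be tame and supported in $F$. For every Borel set $A$, the vector $J(w1_A)$ lies in $N_{\alpha_j}$, so it is orthogonal to the columns of $\mathbf u_j$. Since $A$ is arbitrary,

$$\mathbf u_j(r)^\top w(r)+\int_r^t\mathbf u_j(s)^\top g_r(s)\,ds=0\qquad\text{for a.e. }r\in F .$$

Multiply by $f(r)^\top$. By (3.7), (3.4) and $g_r\perp N_r$, this gives

$$-(K(r)x(r))^\top w(r)=\langle U_rx(r),g_r\rangle=\langle u,g_r\rangle .$$

Therefore $\langle J^*u,w\rangle=\langle u,Jw\rangle=\int_F(u-Kx)^\top w\,dr$. Taking for $w$ the truncations (3.8) of $(u-Kx-J^*u)1_F$ proves the first assertion.

For a minimal pair, $u\perp N_{r_0}$. Then $J^*u=0$ on $[r_0,t]$ by (3.9). ∎

We next identify the entrance paths. For $r<t$, put

$$M_r=N_r\ominus\overline{\textstyle\bigcup_{s>r}N_s}.$$

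**Lemma 3.7.** *The map $u\mapsto x^u$ is an isometry of $M_r$ onto $\mathcal E_r$. For all $s>r$ sufficiently close to $r$,*

$$\dim\mathcal V(r)+\dim\mathcal E_r\le\dim\mathcal V(s). \tag{3.11}$$

*The set $D$ is at most countable and nowhere dense.*

*Proof.* A vector $u\in N_r$ lies in $M_r$ exactly when $(x^u,u)$ is minimal on $[s,t]$ for every $s>r$. In that case $q_s(x^u(s))=\int_s^t|u|^2$, so $x^u\in\mathcal E_r$ and $\|x^u\|=\|u\|$.

Conversely, let $e\in\mathcal E_r$. The controls $U_se(s)$, $s>r$, are restrictions of one another and have bounded norms. They define some $u\in L$ vanishing on $[0,r]$. Continuity of $e$ at $r$ gives $e=x^u$, and so $u\in M_r$.

Now take a finite-dimensional subspace $\mathcal M\subset\mathcal E_r$. The paths $\Psi(\cdot,r)v+e$ on $[r,t]$, with $v\in\mathcal V(r)$ and $e\in\mathcal M$, form a space of dimension $\dim\mathcal V(r)+\dim\mathcal M$. The kernel of evaluation at $s>r$ decreases as $s\downarrow r$, and these kernels have trivial intersection. Hence evaluation at $s$ is an injection into $\mathcal V(s)$ for $s$ near $r$. This shows first that $\dim\mathcal E_r\le d_1$, and then (3.11).

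The spaces $M_r$ are mutually orthogonal and $L$ is separable, so $D$ is at most countable. Given an open subinterval of $[0,t]$, choose a point $r$ at which $\dim\mathcal V$ is largest on that subinterval. By (3.11), $\dim\mathcal V$ is constant on some $[r,r')$. Applying (3.11) again shows that $[r,r')\cap D=\emptyset$. ∎

The decisive step is that $J$ and the entrance paths together exhaust $N_0$.

**Lemma 3.8.** *We have the orthogonal decomposition*

$$N_0=J(L_\Pi)\oplus\bigoplus_{r\in D}M_r .$$

*Proof.* For $u\in N_0$, let $G(r)=\|P_ru\|^2$. This function is nonincreasing and vanishes at $t$. It is left-continuous because $N_r=\bigcap_{s<r}N_s$, and its jumps are

$$G(r)-G(r+)=\|\mathrm{pr}_{M_r}u\|^2 .$$

If $u=Jw$, then $G(r)=\int_r^t|w|^2$ by (3.9), so $G$ has no jumps. Hence the summands in the statement are orthogonal.

For general $u\in N_0$, put $f=\mathbf x_j^+x^u$ on $I_j$. By (3.4) and (3.7),

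$$P_ru=1_{[r,t]}\{u-\mathbf u_jf(r)\}\qquad(r\in F_j).$$

Thus $G$ agrees on $F_j$ with

$$G_j(r)=\int_r^t|u(s)-\mathbf u_j(s)f(r)|^2ds .$$

Expanding the square shows that $G_j$ is absolutely continuous on $I_j$, with

$$G_j'(r)=-|u(r)-\mathbf u_j(r)f(r)|^2-2\dot f(r)^\top\int_r^t\mathbf u_j(s)^\top\{u(s)-\mathbf u_j(s)f(r)\}\,ds .$$

For $r\in F_j$, the last integral consists of the inner products of the columns of $\mathbf u_j$ with $P_ru\in N_{\alpha_j}$, so it vanishes. By Lemma 3.6, $G_j'=-|J^*u|^2$ a.e. on $F_j$. Lemma 2.2 now gives

$$\|u\|^2=\|J^*u\|^2+\sum_r\|\mathrm{pr}_{M_r}u\|^2 .$$

Since $JJ^*$ is the projection onto $J(L_\Pi)$, this is Parseval's identity for the claimed decomposition. ∎

*Proof of Theorem 3.1.* The assertions about $\mathcal E_r$ and $D$ follow from Lemma 3.7, and the measurability of $\Pi$ was noted after (3.7). By (3.10) and the truncation (3.8),

$$J^*\mathrm{pr}_L(v^\top\lambda_s)=1_{[0,s]}\{\Psi(s,\cdot)b\Pi\}^\top v\qquad(v\in\mathbb R^{d_1}). \tag{3.12}$$

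In particular the right-hand side is square integrable, which completes part 1.

By the spectral theorem, $\epsilon(\epsilon+T^*T)^{-1}\to\mathrm{pr}_S$ strongly. Lemma 3.3 and (2.2) then give part 2, with $\Gamma=V[\xi_0]$.

For part 3, let $S^0=S\ominus N_0$. Its elements give minimal pairs on $[0,t]$. Hence $\dim S^0\le d_1$, and $x^h(s)=\Psi(s,0)x^h(0)$ for $h\in S^0$. By Lemma 3.8,

$$H=S^\perp\oplus S^0\oplus J(L_\Pi)\oplus\bigoplus_{r\in D}M_r. \tag{3.13}$$

Let $\{h_n\}$ be an orthonormal basis of $S^0$. Since $\lambda_0\perp N_0$, we have $\xi_0=\sum_nx^{h_n}(0)\Lambda(h_n)\in\mathcal V(0)$. Therefore

$$\Lambda(\mathrm{pr}_{S^0}\lambda_s)=\sum_nx^{h_n}(s)\Lambda(h_n)=\Psi(s,0)\xi_0 .$$

Next, the map

$$g\longmapsto\Lambda(J\Pi g)+\int_0^tg^\top(I-\Pi)\,dW'$$

is an isometry of $L$ onto a centred Gaussian space. It is therefore the Wiener integral with respect to a Brownian motion $\tilde W$. By (3.12), $\Lambda(\mathrm{pr}_{J(L_\Pi)}\lambda_s)$ is the stochastic integral in (3.3).

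Write $e_i=x^{u_i}$ with $u_i\in M_{r_i}$, and put $\eta_i=\Lambda(u_i)$. The last summand of (3.13) contributes $\sum_i\langle\lambda_s,u_i\rangle\eta_i=\sum_ie_i(s)\eta_i$. Adding the contributions proves (3.3). The independence follows from joint Gaussianity and the orthogonality in (3.13).

In part 4, each side is generated by $\Lambda$ on a closed subspace of $H$. On the left, the orthogonal complement of this subspace is $\ker\Sigma\oplus N_s$. On the right, it consists of those $(z,u)\in\ker\Sigma\oplus N_0$ for which $J^*u=0$ on $[0,s]$ and $u\perp M_r$ for all $r<s$. These complements coincide by Lemma 3.8 and (3.9). ∎

### 3.2 Smoothing equations

The assumptions of Theorem 3.1 remain in force. We begin with a recursion for the error.

**Corollary 3.9.** *For $0\le r\le s\le t$,*

$$\xi_s=\Psi(s,r)\xi_r+\int_r^s\Psi(s,\tau)b(\tau)\Pi(\tau)\,d\tilde W_\tau+\sum_{r\le r_i<s}e_i(s)\eta_i .$$

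*The last two terms are independent of $\{\xi_\tau\}_{\tau\le r}$. In particular, $\xi$ is Markov, and $\mathrm{Cov}(X_s,X_r|\mathcal Y_t)=\Psi(s,r)V[\xi_r]$.*

*Proof.* Apply $\Psi(s,r)$ to the representation of $\xi_r$ and use the composition rule for $\Psi$. For the entrance terms, $\Psi(s,r)e_i(r)$ equals $e_i(s)$ if $r_i<r$, and equals zero otherwise. ∎

We now decide exactly when an equation like (1.2) holds. By (3.7), for a.e. $r$ and all $v\in\mathcal V(r)$,

$$\{a(r)+b(r)K(r)\}v=\lim_{\delta\downarrow0}\delta^{-1}\{\Psi(r+\delta,r)v-v\}. \tag{3.14}$$

Thus the drift below is determined by $\Psi$.

**Proposition 3.10 (Semimartingale criterion).** *The error $\xi$ is a semimartingale in its own filtration on $[\alpha,\beta]\subset[0,t]$ if and only if*

$$\int_\alpha^\beta\bigl\{\operatorname{tr}\bigl(bK\,V[\xi_s]\,K^\top b^\top\bigr)\bigr\}^{1/2}ds<\infty. \tag{3.15}$$

*In that case, on $[\alpha,\beta]$,*

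$$d\xi_s=(a+bK)\xi_s\,ds+b\Pi\,d\tilde W_s. \tag{3.16}$$

*Every nonempty open subinterval of $[0,t]$ contains an interval of positive length on which (3.15) holds.*

*Proof.* Assume (3.15). Since $V[\xi_s]\le V[X_s]$ is bounded, the components of

$$\xi_s-\xi_\alpha-\int_\alpha^s(a+bK)\xi_r\,dr-\int_\alpha^sb\Pi\,d\tilde W$$

belong to the closed Gaussian space $\Lambda(S)$. For $h=(z,u)\in S$, the covariance of this vector with $\Lambda(h)$ is $\int_\alpha^sb(u-Kx^h-J^*u)\,dr$, by (2.2). This vanishes by Lemma 3.6, so (3.16) holds. The stochastic integral is then adapted to $\xi$, and its future increments are independent of the past of $\xi$. Hence $\xi$ is a semimartingale.

For the converse, we use the idea that Gaussian semimartingales are quasimartingales (Jain and Monrad 1982; Stricker 1983), and give the argument in full. Fix one coordinate and points $s_0<s_1<\dots<s_N$ in $[\alpha,\beta]$. Let $\Delta_n$ and $\delta_n$ be that coordinate of $\xi_{s_{n+1}}-\xi_{s_n}$ and of $\Psi(s_{n+1},s_n)\xi_{s_n}-\xi_{s_n}$, respectively. Then

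$$\Xi:=\sum_n|\delta_n|=\sum_n\operatorname{sgn}(\delta_n)\Delta_n-\sum_n\operatorname{sgn}(\delta_n)(\Delta_n-\delta_n).$$

If $\xi$ is a semimartingale, the first sum on the right is bounded in probability, uniformly in the choice of points. By Corollary 3.9, the second sum has orthogonal terms. Its second moment is at most

$$\sum_nE[\Delta_n^2]\le\sum_nE|X_{s_{n+1}}-X_{s_n}|^2\le2E\Bigl[\Bigl(\int_0^t|aX_s|\,ds\Bigr)^2\Bigr]+2\int_0^t|b|^2ds .$$

Thus the variables $\Xi$ are bounded in probability. Each $\delta_n$ is centred Gaussian, so $E[\Xi^2]\le\frac\pi2E[\Xi]^2$. The Paley–Zygmund inequality gives $P(\Xi\ge E[\Xi]/2)\ge1/(2\pi)$, and therefore $E[\Xi]$ is uniformly bounded.

Apply this to the grids $s_n=\alpha+\vartheta+n\delta$, average over $\vartheta\in[0,\delta)$, and sum over the coordinates. We obtain

$$\sup_{0<\delta<\beta-\alpha}\int_\alpha^{\beta-\delta}\delta^{-1}E\bigl|\Psi(r+\delta,r)\xi_r-\xi_r\bigr|\,dr<\infty .$$

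By (3.14) and Fatou's lemma, $\int_\alpha^\beta E|(a+bK)\xi_r|\,dr<\infty$. This implies (3.15), because $a\in L^1$ and the first and second Gaussian moments define equivalent norms.

Finally, the proof of Lemma 3.7 shows that any open subinterval contains an interval $[r,r']$ on which $\dim\mathcal V$ is constant. After shortening it, the minimal pairs $(\mathbf x,\mathbf u)$ starting from a basis of $\mathcal V(r)$ give a basis of $\mathcal V(s)$ at every point. By Lemma 3.6, $K\xi_s=\mathbf u\mathbf x^+\xi_s$ for a.e. $s$ there. Since $b\mathbf u\mathbf x^+$ is integrable, (3.15) holds on this interval. ∎

Although $\Psi$ depends on the horizon $t$, the surviving noise directions do not.

**Proposition 3.11.** *Suppose that (1.3) also holds up to $t'>t$, and mark the objects for that horizon by primes. Then $\Pi'=\Pi$ a.e. on $[0,t]$.*

*Proof.* Restriction of silent pairs gives $\mathcal U'\subset\mathcal U$. Suppose that the inclusion is strict on a set $A$ of positive measure. We may assume that $|K|+|K'|\le C$ on $A$.

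Consider those $w\in L$ that are supported in $A$, take values in $\mathcal U\ominus\mathcal U'$, and satisfy $x^{Jw}(t)=0$. They form an infinite-dimensional space. For each of them, $(x^{Jw},Jw)$ extended by zero is silent on $[0,t']$. Lemma 3.6 for both horizons gives $w+(K-K')x^{Jw}\in\mathcal U'$, and hence $|w|\le C|x^{Jw}|$ a.e.

This is impossible along an orthonormal sequence $w_n$, because $x^{Jw_n}\to0$ pointwise and boundedly. ∎

The next proposition shows when one can simply put $\epsilon=0$.

**Proposition 3.12 (The regular case).** *We have $\sup_{\epsilon,s}|\phi^\epsilon(s)|<\infty$ if and only if $c=\sigma c_0$ a.e. for some square integrable $c_0$. In this case,*

$$\mathcal V\equiv\mathbb R^{d_1},\qquad\Pi=I-\sigma^+\sigma,\qquad D=\emptyset,$$

*and $\Psi,\Gamma,\mu$ are given by (3.1)–(3.2) with $(R^\epsilon)^{-1}$ replaced by $(\sigma\sigma^\top)^+$.*

*Proof.* Suppose that $\phi^\epsilon$ is uniformly bounded. Integrating the trace of (3.1) bounds $(R^\epsilon)^{-1/2}\ell^\epsilon$ in $L^2$, and hence also $(R^\epsilon)^{-1/2}c$. By monotone convergence, the range of $c$ lies in that of $\sigma$ a.e., and $c_0=\sigma^+c$ is square integrable.

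Conversely, let $c=\sigma c_0$. The silent control $u=-c_0x$ in (3.5) bounds $\phi^\epsilon$ uniformly. Since $\ell^\epsilon=\sigma(c_0+b^\top\phi^\epsilon)$, the parameter enters (3.1), $K^\epsilon$ and $B^\epsilon$ only through $\sigma^\top(R^\epsilon)^{-1}\sigma$. This matrix tends boundedly to $\sigma^+\sigma$.

By Gronwall's lemma, $\phi^\epsilon$, $\Psi^\epsilon$ and $\gamma^\epsilon$ converge uniformly to the stated limits, and $k^\epsilon(s,\cdot)\sigma$ converges in $L^2$. As $d\tilde Y=\sigma\{c_0(X-\bar x)\,ds+dW\}$, the formula for $\mu$ follows. Finally, (3.11) gives $D=\emptyset$. ∎

Under the assumptions of Kurisaki (2025), this proposition applies, with $\ell=c$ and $b\Pi=b$. Equation (3.1) becomes his Riccati equation, the error solves (1.2), and

$$\mu_s=E[X_s]+\int_0^t\mathrm{Cov}(\xi_s,\xi_r)\,c(r)^\top(\sigma\sigma^\top)^{-1}(r)\,\{dY_r-c(r)E[X_r]\,dr\}.$$

This is his Theorem 3.2.

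Ellipticity of the unobserved noise also rules out entrance terms, however degenerate the observation is.

**Proposition 3.13.** *Suppose that $b$ is bounded, and that $b\beta=I$ and $\sigma\beta=0$ for some bounded measurable matrix function $\beta$. Then $D=\emptyset$.*

*Proof.* Let $u\in N_r$ and $x=x^u$. Then $|x(s)|^2\le C(s-r)\int_r^s|u|^2$. Let $\chi_\delta$ be zero on $[0,r+\delta]$, one on $[r+2\delta,t]$, and linear in between. The pair $(\chi_\delta x,\ \chi_\delta u+\dot\chi_\delta\beta x)$ is silent, and its control lies in $N_{r+\delta}$. Since

$$\|\dot\chi_\delta\beta x\|^2\le C'\int_r^{r+2\delta}|u|^2ds\to0,$$

these controls converge to $u$. Hence $M_r=\{0\}$. ∎

## 4 Applications

### 4.1 Non-Gaussian initial states

Let $X_0$ have an arbitrary law, with no moment condition. We use Sections 2 and 3 with $\bar x_0=0$, $\Sigma=I$ and $Z=X_0$.

Let $p$ be the orthogonal projection onto $\mathcal V(0)$, and let $Q$ be the symmetric matrix with $v^\top Qv=q_0(pv)$. Let $\pi(\cdot\,|\,y)$ be a regular conditional law of $X_0$ given $(I-p)X_0=y$.

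**Theorem 4.1.** *Assume (1.3), and let $X_0$ be any random vector independent of $W$. Then $\mu_s^\epsilon$ converges in probability to a $\mathcal Y_t$-measurable variable $\mu_s$. Formula (3.3) holds with $\xi_0=X_0-\mu_0\in\mathcal V(0)$, where $\tilde W$ and the $\eta_i$ have the same joint law as before and are independent of $(X_0,Y)$. Moreover,*

$$P(X_0\in dv\,|\,\mathcal Y_t)\ \propto\ \exp\Bigl(v^\top(p+Q)\mu_0-\tfrac12v^\top Qv\Bigr)\,\pi\bigl(dv\,|\,(I-p)\mu_0\bigr). \tag{4.1}$$

Here $\mu$ need not be the conditional mean. Together, (3.3) and (4.1) determine the conditional law of the path.

*Proof.* By (3.6), $\mu_s^\epsilon\to\mu_s:=\Lambda(\mathrm{pr}_{S^\perp}\lambda_s)$ in probability. The derivation of (3.3) used only the decomposition of $\lambda_s$ along (3.13), so it remains valid.

Put $U=U_0p$, so that $Q=U^*U$. Since $S=\{(v,Uv+u):v\in\mathcal V(0),\,u\in N_0\}$, we have

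$$S^\perp=\{(z-U^*g,\,g):\ pz=0,\ g\perp N_0\}.$$

Thus $(X_0,Y)$ depends only on $X_0$ and on $\Lambda(g)$ with $g\in L\ominus N_0$. This proves the asserted independence.

Define $\theta$ by $v^\top\theta=\Lambda(Qv,-Uv)$. By the description of $S^\perp$, the $\sigma$-field $\mathcal Y_t$ is generated by $(I-p)X_0$, by $\theta$, and by the variables $\Lambda(g)$ with $g\in L$ orthogonal to $N_0$ and to the range of $U$. The last family is independent of $(X_0,\theta)$.

Given $X_0=v$, the law of $\theta$ is $N(Qv,Q)$. Its density with respect to $N(0,Q)$ is $\exp(v^\top\theta-\frac12v^\top Qv)$. By Bayes' formula, the conditional law of $X_0$ is therefore proportional to this density times $\pi(dv\,|\,(I-p)X_0)$.

It remains to express $\theta$ and $(I-p)X_0$ through $\mu_0$. For $v'=(I+Q)^{-1}pv$, the decomposition of $(v,0)$ along $S\oplus S^\perp$ is

$$(v,0)=(v',Uv')+\bigl((I-p)v+Qv',\,-Uv'\bigr).$$

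Since $\theta$ lies in the range of $Q$, this gives $\mu_0=(I-p)X_0+(I+Q)^{-1}\theta$. Hence $(I-p)X_0=(I-p)\mu_0$ and $\theta=(p+Q)\mu_0$, which proves (4.1). ∎

### 4.2 Example 1: Entrance terms

In the remaining examples, $t=1$ and $X_0=0$. Let $W$ be scalar, and consider

$$X_s=\Bigl(W_s,\ \int_0^sW_r\,dr\Bigr)^\top,\qquad dY_s=\bigl(2X_s^{(2)}-sX_s^{(1)}\bigr)\,ds .$$

A silent path satisfies $2x_2=s\dot x_2$, so it is a multiple of $e(s)=(s,s^2/2)^\top$, whose control is $u\equiv1$. For $0<r<1$, the line $\mathcal V(r)=\mathbb Re(r)$ does not contain $b=(1,0)^\top$. Hence $\Pi=0$ a.e., $D=\{0\}$, and

$$\xi_s=e(s)W_1 .$$

The error is nonzero although its initial value and its Brownian term both vanish. This is the mechanism behind Lévy's noncanonical representations; see Jeulin and Yor (1990) and Alili and Wu (2009).

Infinitely many entrance terms can occur with smooth coefficients. Let $g\in C^\infty([0,1])$ vanish exactly on the middle-thirds Cantor set, whose gaps we denote by $O_i$. Consider

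$$X=W,\qquad dY_s=\dot g(s)X_s\,ds-g(s)\,dW_s .$$

On each gap, a silent path is a multiple of $g$. Since the Cantor set is null, the functions $\dot g1_{O_i}$ form an orthogonal basis of $N_0$. Thus $\Pi=0$ a.e., $D$ is the set of left endpoints of the gaps, and

$$\xi_s=\sum_i\frac{g(s)1_{O_i}(s)}{\|\dot g1_{O_i}\|}\,\eta_i .$$

### 4.3 Example 2: An error that is not a semimartingale

Write $\tau=1-s$, and consider the model with independent noises

$$dX_s=dW_s^{(1)},\qquad dY_s=X_s\,ds+\tau^2\,dW_s^{(2)}.$$

The observation noise degenerates only at $s=1$. Silent controls have the form $(\dot x,-\tau^{-2}x)$.

The function $\chi(s)=\tau e^{-1/\tau}$ has such a control in $L$, and it satisfies $\ddot\chi=\tau^{-4}\chi$ and $\dot\chi(1)=0$. For a silent path $x$ with $x(r)=0$, integration by parts gives

$$\int_r^1(\dot\chi\dot x+\tau^{-4}\chi x)\,ds=0 .$$

So $\chi$ is minimal, and $\Psi(s,r)=\chi(s)/\chi(r)$ for $r<1$. Here $\Pi=\operatorname{diag}(1,0)$ on $[0,1)$, and $D=\emptyset$ by Proposition 3.13. Theorem 3.1 gives

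$$V[\xi_s]=\chi(s)^2\int_0^s\chi(r)^{-2}dr=\frac{\tau^2}2\bigl(1-e^{2-2/\tau}\bigr),\qquad bK=\frac{\dot\chi}\chi=-\frac1\tau-\frac1{\tau^2}.$$

The integrand of (3.15) is asymptotic to $1/(\sqrt2\,\tau)$ as $s\uparrow1$. By Proposition 3.10, $\xi$ is not a semimartingale on $[0,1]$.

## 5 Discussion

Theorems 3.1 and 4.1 describe the conditional path law for every model (1.1) satisfying (1.3). Compared with the nondegenerate case, the evolution lives on a moving subspace, the driving noise is projected, and countably many entrance variables may appear. Example 1 shows that the entrance terms cannot be dropped. Example 2 shows that the integral form (3.3) cannot always be replaced by an Itô equation on the closed interval.

Outside the regular case, the ingredients of (3.3) are given as limits in $\epsilon$, or equivalently by least-norm problems. For the mean, some limit is unavoidable: when $dY_s=X_s\,ds$, the estimate is the derivative of the data. We obtain no rate for these limits. The proof also uses that the coefficients are deterministic and, in Lemma 3.4, that the state is finite-dimensional. Coefficients depending on the observation and infinite-dimensional signals are not covered.
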